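# Whitney Coordinates by Selection: Sharp Sensor Counts for Manifolds of Positive Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many of the original ambient coordinates must be kept to embed a compact $d$-manifold $M\subset\mathbb R^q$ whose volume is at most $V\operatorname{reach}(M)^d$. Whitney's count $2d+1$ applies to generic linear measurements and fails for selected coordinates. For fixed $d$ and $V$, we show that the worst-case count is bounded for curves, grows like the iterated logarithm $\log^*q$ for surfaces, and grows like $\log\log q$ in every dimension $d\ge3$. We determine its joint dependence on $V$ and $q$ up to constants depending only on $d$. Above this threshold we also determine the best distortion attainable with $m$ reweighted coordinates. The same selection has the optimal lower chord constant, of order $\sqrt{m/q}$. No incoherence, genericity or low-dimensional affine span is assumed. The extremal examples are smooth tori.

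## 1 Introduction

A generic linear map into $\mathbb R^{2d+1}$ embeds a compact smooth $d$-manifold $M\subset\mathbb R^q$ (Whitney, 1936). Evaluating such a map requires all $q$ coordinates. When the coordinates are physical sensors or named features, the relevant objective is instead

$$
\text{manifold of known reach}\ \longrightarrow\ \text{a few of its own coordinates}\ \longrightarrow\ \text{stable embedding}.
$$

Choi (2026) follows this route. That paper certifies a smooth witness and its reach from noisy data, and constructs its "Whitney coordinates" by selecting ambient rows. The construction needs the witness to lie in an affine space of dimension at most $2d+1$, and abstains otherwise. We ask what replaces that condition: **do volume and reach bound the number of coordinates that must be selected?**

One might expect so. Volume and reach bound the covering numbers of $M$, the size of an atlas, and the number of random measurements needed for a stable embedding, all independently of $q$. For selection, the expectation is correct only for curves. With $V$ the bound on volume in units of reach and $s=q/V$, the worst-case counts have the following orders.

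| Target | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Embedding | $V$ | $V(1+\log^*s)$ | $V(1+\log\log(es))$ |
| Distortion at most 2 after reweighting | $V$ | $V\log(es)$ | $V^{2/d}q^{1-2/d}$ |

**Why the ambient dimension enters.** Reach bounds the sum of the squared second derivatives of all the coordinates. A typical single coordinate therefore inherits only an integral bound, and its gradient behaves like an $H^1$ function. For $d\ge2$ points have zero $H^1$ capacity, so each coordinate can be made constant on many tiny cubes at little cost. Nesting $J$ generations of cubes makes any $J$ coordinates fail at a common place. The slowly growing factors in the table count the generations that fit into $q$ coordinates. Our upper bound shows that nothing worse can happen.

## 2 Related work

**Linear embeddings of manifolds.** Baraniuk and Wakin (2009) prove that random projections preserve the chords of a manifold of bounded volume and reach. Eftekhari and Wakin (2015) give a bound that is independent of $q$ and logarithmic in $V$. Iwen, Schmidt and Tavakoli (2021) prove lower bounds for low-distortion embeddings. In these works the map may mix all ambient coordinates.

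**Sensor selection.** Broomhead and Kirby (2000) use chords to search for well-conditioned Whitney projections. The closest precedent for our question is Otto and Rowley (2022). They show that linear criteria select sensors poorly on curved state sets, and give chord-based greedy algorithms that nearly match the best available selection. Our question is how large that best selection can be. We know of no earlier determination of it from volume and reach.

**Sparsification of subspaces.** For an $n$-dimensional linear subspace, $n$ coordinates give injectivity. Moreover, $O(n/\varepsilon^2)$ weighted coordinates preserve all norms within $1\pm\varepsilon$ (Batson, Spielman and Srivastava, 2012). Cohen, Nelson and Woodruff (2016) and Friedland and Youssef (2019) replace rank by stable rank. Applying the subspace theorem to the span of $M$ does not help, since that span can be all of $\mathbb R^q$.

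**Borrowed techniques.** Appendix B uses the barrier potential of the sparsification papers, with batched updates as in Lee and Sun (2015). Appendix C uses multiplicative weights (see Arora, Hazan and Kale, 2012). The planar case of our smoothing estimate is of Brezis–Gallouët (1980) type. Iterating cutoffs of small capacity is a classical source of Sobolev counterexamples, going back to Cesari; see Malý and Martio (1995).

## 3 Contributions and logical scope

1. **Sharp counts and distortion.** Theorem 1 determines the number of coordinates needed for an embedding, and the optimal distortion at larger budgets. There are no logarithmic gaps.
2. **Stable selection.** Theorem 2 attains the optimal count, distortion and lower chord constant with one selection. Theorem 3 gives near isometries.
3. **Obstructions.** Theorem 4 constructs smooth tori that match these bounds.
4. **Certified witnesses.** Corollary 5 gives a decoding bound for selected coordinates with no affine-span premise.

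The proofs are in the appendices. They import three published results, stated in Section 4.

## 4 Setting and selection targets

Let $\mathcal M_d(q,V)$ be the class of nonempty compact $C^2$ submanifolds $M\subset\mathbb R^q$ of dimension $d\ge1$, without boundary, such that

$$
\mathcal H^d(M)\le V\operatorname{reach}(M)^d .
$$

Throughout, $q\ge V\ge V_d$, where $V_d\ge1$ is a sufficiently large constant, and $s=q/V$. The constants $V_d,c,C$ and those implicit in $\asymp$ depend only on $d$. Balls are closed. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm.

For $S\subset\{1,\dots,q\}$, let $P_S$ be the projection onto the coordinates in $S$. Put

$$
\operatorname{sel}(M)=\min\{|S|:\ P_S|_M\text{ is an embedding}\}.
$$

For weights $w\in[0,\infty)^q$, write $|v|_w^2=\sum_iw_iv_i^2$. Let $D_m(M)\in[1,\infty]$ be the infimum of the numbers $D$ for which some $w$ with at most $m$ nonzero entries satisfies

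$$
|x-y|\le|x-y|_w\le D|x-y|\qquad(x,y\in M). \tag{1}
$$

Let $\log^*s$ be the number of applications of $\log$ needed to bring $s$ to at most $1$. Define

$$
L_d(s)=\begin{cases}1,&d=1,\\ 1+\log^*s,&d=2,\\ 1+\log\log(es),&d\ge3,\end{cases}
\qquad
\Lambda_d(s)=\begin{cases}1,&d=1,\\ \log(es),&d=2,\\ s^{1-2/d},&d\ge3.\end{cases}
$$

**Imported results.**

**(R)** (Federer, 1959, Theorem 4.18.) For a compact $C^2$ submanifold without boundary,
$$
\operatorname{reach}(M)^{-1}=\sup_{x\ne y\in M}\frac{2\operatorname{dist}(y-x,T_xM)}{|y-x|^2}.
$$

**(G)** (Fefferman, Mitter and Narayanan, 2016, Claim 1 and Section 3.) There are $r_d,C>0$ with the following property. If $\operatorname{reach}(M)=1$ and $p\in M$, there are a linear isometry $U_p:\mathbb R^d\to T_pM$ and a map $g_p:B(0,r_d)\to(T_pM)^\perp$ with
$$
g_p(0)=0,\qquad\nabla g_p(0)=0,\qquad|\nabla^2g_p|\le C .
$$
The image of $\Psi_p(z)=p+U_pz+g_p(z)$ lies in $M$ and contains $M\cap B(p,r_d)$. The map $g_p$ is $C^2$ because $M$ is.

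**(S)** (Cohen, Nelson and Woodruff, 2016, Section 4.) Let $A$ be a real matrix with $q$ rows, $k\ge1$ and $0<\varepsilon<1/2$. There are weights $w\in[0,\infty)^q$ with $O(k/\varepsilon^2)$ nonzero entries such that
$$
\|A^{\mathsf T}(\operatorname{diag}w-I)A\|\le\varepsilon\bigl(\|A\|^2+|A|^2/k\bigr).
$$
The implied constant is absolute.

## 5 Theory and selection guarantees

**Theorem 1 (Coordinate count and optimal distortion).** We have
$$
\max_{M\in\mathcal M_d(q,V)}\operatorname{sel}(M)\ \asymp\ V L_d(q/V).
$$
For every integer $m$ with $CVL_d(q/V)\le m\le q$,
$$
\sup_{M\in\mathcal M_d(q,V)}D_m(M)^2\ \asymp\ 1+\frac Vm\Lambda_d(q/V).
$$

*Full proof:* Appendix E, which combines Theorems 2 and 4.

### 5.1 Stable selection

**Theorem 2 (Simultaneously optimal selection).** Let $M\in\mathcal M_d(q,V)$, and let $m$ be an integer with $CVL_d(s)\le m\le q$. There are weights $w$, supported on a set $S$ with $|S|\le m$, such that $\max_iw_i\le Cq/m$ and
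$$
|x-y|^2\le|x-y|_w^2\le C\Bigl(1+\frac Vm\Lambda_d(s)\Bigr)|x-y|^2\qquad(x,y\in M).
$$
In particular, $P_S|_M$ is an embedding with
$$
|P_S(x-y)|\ge c\sqrt{m/q}\,|x-y|\qquad(x,y\in M). \tag{2}
$$

*Full proof:* Appendix C. We split each chart into $O(L_d(s))$ bands of scales and select coordinates in rounds. A single round may fail on some chords. Later rounds give more attention to the places that have failed, so that every chord is preserved in at least half of the rounds.

The order $\sqrt{m/q}$ in (2) is optimal already for a round sphere with a diameter parallel to $(1,\dots,1)$.

**Theorem 3 (Near-isometric selection).** Let $M\in\mathcal M_d(q,V)$ and $0<\varepsilon<1$. There are weights with at most $C\varepsilon^{-2}V\Lambda_d(s)$ nonzero entries such that
$$
(1-\varepsilon)|x-y|^2\le|x-y|_w^2\le(1+\varepsilon)|x-y|^2\qquad(x,y\in M).
$$

*Full proof:* Appendix A.3. All chord directions lie in one ellipsoid of small trace, and (S) applies to that ellipsoid.

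### 5.2 Limits of coordinate selection

**Theorem 4 (Extremal tori).** The class $\mathcal M_d(q,V)$ contains $C^\infty$ tori $M_1,M_2$ with the following properties.

1. If $|S|<cVL_d(s)$, then $P_S$ is constant on a nontrivial arc of $M_1$.
2. For every $m\ge1$, $\ D_m(M_2)^2\ge cV\Lambda_d(s)/m$.

*Full proof:* Appendix D.

Genericity does not repair the first example in any stable sense. After a generic rotation $O$, $2d+1$ coordinates do embed $OM_1$. But whenever $|S|<cVL_d(s)$, the lower chord constant of $P_S$ on $OM_1$ is at most $\|O-I\|$, which can be arbitrarily small.

### 5.3 Consequence for certified witnesses

**Corollary 5 (Decoding without an affine-span premise).** Let $M,m,S$ be as in Theorem 2. Let $E\subset\mathbb R^q$ be compact and within Hausdorff distance $\epsilon$ of $M$. Suppose that $z\in E$, that $|u-P_Sz|\le b$, and that $p\in M$ minimizes $|P_Sp-u|$. Then
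$$
|p-z|\le\epsilon+C\sqrt{q/m}\,(\epsilon+b).
$$

*Full proof:* Appendix E. The calculation is that of Choi (2026), with (2) replacing the matrix check on an affine span. The statement is deterministic, so it holds on any confidence event for the Hausdorff bound.

## 6 Discussion and limitations

**Worst case and constants.** The bounds are sharp over the class, and an individual manifold may need far fewer coordinates. We have not optimized the dependence on $d$. We do not claim that the dependence on $\varepsilon$ in Theorem 3 is optimal.

**Existence and implementation.** The selection is built from charts of $M$. We give neither an exact-arithmetic implementation nor a procedure that works directly from samples. Applying Corollary 5 requires a volume bound for the witness as well as its reach.

## Appendix A. Chords, smoothing and an enclosing ellipsoid

**Conventions.** All statements are invariant under dilation, so in Appendices A and C we take $\operatorname{reach}(M)=1$. We use a radius $\rho_0<\min\{r_d/5,e^{-8}\}$, on which we impose finitely many further smallness conditions depending only on $d$. The symbol $C_0$ denotes constants that depend only on $d$ and **not** on $\rho_0$. The constants $c,C$ may depend on $\rho_0$.

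### A.1 Representation of a chord

Let $p_1,\dots,p_{n_0}$ be a maximal $\rho_0$-separated subset of $M$. By (G), the disjoint sets $M\cap B(p_a,\rho_0/3)$ have volume at least $c$, so $n_0\le CV$. Write $\Psi_a,g_a$ for the charts at these points. They satisfy

$$
|\nabla^2g_a(z)|\le C_0,\qquad|\nabla g_a(z)|\le C_0|z|,\qquad|g_a(z)|\le C_0|z|^2. \tag{3}
$$

Let $W$ be the linear span of all the points $p_a$ and all the spaces $T_{p_a}M$. Then $\dim W\le(d+1)n_0$.

For distinct $x,y\in M$, choose $a$ with $|x-p_a|\le\rho_0$. If $|x-y|<\rho_0$, put $a'=a$. Otherwise choose $a'$ with $|y-p_{a'}|\le\rho_0$. Then $x=\Psi_a(z)$ and $y=\Psi_{a'}(z')$ with $|z|,|z'|\le2\rho_0$. In the first case we also have $|z-z'|\le|x-y|$.

For a family $h=(h_a)$ of scalar or vector $C^1$ maps on $B(0,4\rho_0)$, put
$$
\Delta h=h_a(z)-h_{a'}(z'),\qquad[h_a]_\rho=|\nabla h_a|+|h_a|/\rho .
$$
For $0<\rho\le\rho_0$,

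$$
|\Delta h|\le|x-y|\Bigl(\sup_{B(z,\rho)}[h_a]_\rho+\sup_{B(z',\rho)}[h_{a'}]_\rho\Bigr). \tag{4}
$$

Indeed, if $|x-y|\ge\rho$, bound the two values separately. Otherwise $a'=a$ and $|z-z'|\le|x-y|<\rho$, and the mean value inequality applies.

Apply (4) with $h=g$ and $\rho=\rho_0$. By (3), $|\Delta g|\le C_0\rho_0|x-y|$. Hence, for small $\rho_0$,

$$
x-y=v+\Delta g,\qquad v\in W,\qquad\tfrac34|x-y|\le|v|\le\tfrac54|x-y|. \tag{5}
$$

### A.2 Smoothing estimates

Fix a smooth radial probability density $\phi$ supported in the unit ball, and put $\phi_r=r^{-d}\phi(\cdot/r)$. Let $\sigma\le\rho_0$. Since $\phi$ is even, Taylor's formula and (3) give $[g_a-g_a*\phi_\sigma]_\sigma\le C_0\sigma$. By (4),

$$
|\Delta(g-g*\phi_\sigma)|\le C_0\sigma|x-y|. \tag{6}
$$

For $0<\sigma<\rho$, let $G(\sigma,\rho)$ equal $\rho$ if $d=1$, $\ 1+\log(\rho/\sigma)$ if $d=2$, and $\sigma^{2-d}$ if $d\ge3$.

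**Lemma 6.** If $f$ is a scalar $C^2$ function near $B(z,\rho)$ and $0<\sigma<\rho$, then
$$
[f*\phi_\rho]_\rho(z)^2\le C_0\rho^{-d}\int_{B(z,\rho)}[f]_\rho^2,
$$
$$
[f*\phi_\sigma-f*\phi_\rho]_\rho(z)^2\le C_0\,G(\sigma,\rho)\int_{B(z,\rho)}|\nabla^2f|^2 .
$$

*Proof.* The first bound is Jensen's inequality.

For the second, write $f_r=f*\phi_r$. Since $\phi$ is radial, $u\phi(u)=-\nabla\widetilde\phi(u)$ for a smooth $\widetilde\phi$ supported in the unit ball. Differentiation, followed in the second identity by integration by parts, gives
$$
\partial_r\nabla f_r(z)=-\int\nabla^2f(z-ru)\,u\,\phi(u)\,du,\qquad
\partial_rf_r(z)=r\int\operatorname{tr}\nabla^2f(z-ru)\,\widetilde\phi(u)\,du .
$$
Consequently
$$
|\partial_r\nabla f_r(z)|+\frac{|\partial_rf_r(z)|}{\rho}\le C_0\int_{|u|\le r}\Bigl(\frac{|u|}{r^{d+1}}+\frac{r^{1-d}}\rho\Bigr)|\nabla^2f(z-u)|\,du .
$$
Integrate over $\sigma\le r\le\rho$. For fixed $u$, only $r\ge\max(|u|,\sigma)$ contributes, so
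$$
[f_\sigma-f_\rho]_\rho(z)\le C_0\int_{|u|\le\rho}\max(|u|,\sigma)^{1-d}\,|\nabla^2f(z-u)|\,du .
$$
The squared $L^2$ norm of this kernel is at most $C_0(\sigma^{2-d}+\int_\sigma^\rho r^{1-d}dr)\le C_0G(\sigma,\rho)$. Cauchy–Schwarz completes the proof. ∎

### A.3 The ellipsoid and the proof of Theorem 3

**Lemma 7.** There is a matrix $0\prec\Sigma\preceq I$ with $\operatorname{tr}\Sigma\le CV\Lambda_d(s)$ such that $u^{\mathsf T}\Sigma^{-1}u\le2$ for every chord direction $u=(x-y)/|x-y|$ of $M$.

*Proof.* Take $\sigma=\frac12\rho_0s^{-1/d}$. Then $1+G(\sigma,\rho_0)\le C\Lambda_d(s)$ and $q\sigma^2\le Vs^{1-2/d}\le V\Lambda_d(s)$. Decompose
$$
x-y=v+\Delta(g*\phi_\sigma)+\Delta(g-g*\phi_\sigma),
$$
and pair with $\xi\in\mathbb R^q$. Bound the first term by (5) and the third by (6). For the second, use (4) with $\rho=\rho_0$, and apply both parts of Lemma 6 to $f=\langle\xi,g_a\rangle$. With $\Pi_W$ the orthogonal projection onto $W$, this gives
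$$
\langle\xi,u\rangle^2\le C\Bigl(|\Pi_W\xi|^2+\Lambda_d(s)\sum_a\|\langle\xi,g_a\rangle\|^2_{H^2(B(0,5\rho_0))}+\sigma^2|\xi|^2\Bigr)=:\xi^{\mathsf T}\Theta\xi .
$$
The matrix $\Theta$ is positive definite and does not depend on $u$. The inequality says that $u^{\mathsf T}\Theta^{-1}u\le1$. Summing over the standard basis and using (3) gives $\operatorname{tr}\Theta\le CV\Lambda_d(s)$.

Put $\Sigma=(\Theta^{-1}+I)^{-1}$. Then $\Sigma\preceq I$, $\ \Sigma\preceq\Theta$ and $u^{\mathsf T}\Sigma^{-1}u\le2$. ∎

*Proof of Theorem 3.* Apply (S) to $A=\Sigma^{1/2}$, with $k=\lceil\operatorname{tr}\Sigma\rceil$ and accuracy $\varepsilon/4$. We obtain $\|\Sigma^{1/2}(\operatorname{diag}w-I)\Sigma^{1/2}\|\le\varepsilon/2$. Testing on $\Sigma^{-1/2}u$ gives $\bigl||u|_w^2-1\bigr|\le\varepsilon$ for every chord direction $u$. ∎

## Appendix B. Sparsification in adaptive rounds

**Lemma 8.** There is an absolute constant $C_*\ge8$ with the following property. Let $0\prec\Sigma\preceq I_q$, and let $n\ge1$ be an integer. Subspaces $W_1,W_2,\dots\subset\mathbb R^q$ of dimension at most $n$ are presented in turn, and each may depend on the earlier answers. One can answer $W_t$ with weights $w^t$ having at most $C_*n$ nonzero entries, so that

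$$
|v|^2\le|v|_{w^t}^2\le2|v|^2\qquad(v\in W_t), \tag{7}
$$

and so that, for every $K$,

$$
\operatorname{diag}(w^1+\dots+w^K)\preceq C_*\bigl(K+\operatorname{tr}\Sigma/n\bigr)\Sigma^{-1}. \tag{8}
$$

*Proof.* Put $A_t=\Sigma^{1/2}\operatorname{diag}(w^1+\dots+w^t)\Sigma^{1/2}$ and $u_t=8(t+\operatorname{tr}\Sigma/n)$. We maintain

$$
A_t\prec u_tI,\qquad\operatorname{tr}\bigl(\Sigma(u_tI-A_t)^{-1}\bigr)\le n/8 . \tag{9}
$$

This holds at $t=0$, and at $t=K$ it implies (8).

**Step 1: choose the next weights.** Assume (9) and let $Y=(u_{t+1}I-A_t)^{-1}$. Then $\|Y\|<1/8$ and $\operatorname{tr}(\Sigma Y)\le n/8$. Define $\beta\in[0,\infty)^q$ by
$$
\beta_i^2=(\Sigma^{1/2}Y\Sigma Y\Sigma^{1/2})_{ii}.
$$
Let $U$ have orthonormal columns spanning $W_{t+1}+\mathbb R\beta$, and form the block matrix $A=[\,U,\ 2\Sigma^{1/2}Y^{1/2}\,]$. It satisfies
$$
\|A\|^2+|A|^2/n\le\tfrac32+\frac{n+1+n/2}{n}\le4 .
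$$
Apply (S) with $k=n$ and $\varepsilon=1/12$, so that the error is at most $1/3$. Let $w^{t+1}$ be $3/2$ times the resulting weights.

The first diagonal block of the error bound gives (7) on $W_{t+1}+\mathbb R\beta$. With $B=A_{t+1}-A_t$, the second gives
$$
\|Y^{1/2}BY^{1/2}\|\le\tfrac14\cdot\tfrac32\bigl(\tfrac12+\tfrac13\bigr)<\tfrac12 .
$$

**Step 2: the potential does not increase.** The last bound gives $A_{t+1}\prec u_{t+1}I$. Since $(I-X)^{-1}\preceq I+2X$ for $0\preceq X\preceq I/2$, it also gives
$$
(u_{t+1}I-A_{t+1})^{-1}\preceq Y+2YBY .
$$
Moreover,
$$
\operatorname{tr}(\Sigma YBY)=|\beta|^2_{w^{t+1}}\le2|\beta|^2=2\operatorname{tr}(\Sigma Y\Sigma Y)\le2\operatorname{tr}(\Sigma Y^2).
$$
The new potential is therefore at most $\operatorname{tr}\bigl(\Sigma(Y+4Y^2)\bigr)$. The old one is at least this large, because $(u_tI-A_t)^{-1}=Y(I-8Y)^{-1}\succeq Y+8Y^2$. Thus (9) holds at $t+1$. ∎

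## Appendix C. Proof of Theorem 2

**Step 1: choose the bands of scales.** Starting from $\rho_0$, define
$$
\rho_{j+1}=\begin{cases}\rho_j/(2q),&d=1,\\ e^{-1/\rho_j},&d=2,\\ \rho_j^{(d-1)/(d-2)},&d\ge3.\end{cases}
$$
For small $\rho_0$ we have $\rho_{j+1}\le\rho_j/2$, and

$$
G(\rho_{j+1},\rho_j)\,\rho_j^d\le2\rho_j,\qquad\sum_{j\ge0}\rho_j^{1/8}\le C_0\rho_0^{1/8}. \tag{10}
$$

Let $J\ge1$ be the least integer with $\rho_J\le\rho_0s^{-1/2}$. If $d=1$, then $J=1$. If $d=2$, each step exponentiates $1/\rho_j$. If $d\ge3$, each step multiplies $\log(1/\rho_j)$ by $(d-1)/(d-2)$. In all cases $J\le CL_d(s)$.

Put $\delta_{a,0}=g_a*\phi_{\rho_1}$, and $\delta_{a,j}=g_a*\phi_{\rho_{j+1}}-g_a*\phi_{\rho_j}$ for $1\le j<J$. Write $\delta_j=(\delta_{a,j})_a$. Then (5) becomes

$$
x-y=v+\sum_{j<J}\Delta\delta_j+\Delta(g-g*\phi_{\rho_J}). \tag{11}
$$

**Step 2: bound each band coordinatewise on cells.** Let $\mathcal N_j$ be a maximal $\rho_j$-separated subset of $B(0,2\rho_0)$. Volume comparison gives $|\mathcal N_j|\le(5\rho_0/\rho_j)^d\le\rho_j^{-d}$.

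A *cell* of level $j<J$ is a triple $\mathsf e=(a,j,\eta)$ with $\eta\in\mathcal N_j$. Its *envelope* $b_{\mathsf e}\in[0,\infty)^q$ has entries
$$
b_{\mathsf e}(i)=\sup_{B(\eta,2\rho_j)}\bigl[(\delta_{a,j})_i\bigr]_{\rho_j}.
$$
For $j\ge1$, Lemma 6 bounds $b_{\mathsf e}(i)^2$ by $C_0G(\rho_{j+1},\rho_j)\int_{B(\eta,3\rho_j)}|\nabla^2g_{a,i}|^2$. For $j=0$ there is the additional term $C_0\rho_0^{-d}\int_{B(0,5\rho_0)}[g_{a,i}]_{\rho_0}^2$. Summing over $i$ and using (3) and (10) gives

$$
|b_{\mathsf e}|^2\le C_0\rho_j . \tag{12}
$$

To a chord represented as in A.1, attach two cells at each level. These are $\mathsf e=(a,j,\eta)$ and $\mathsf e'=(a',j,\eta')$, where $|z-\eta|\le\rho_j$ and $|z'-\eta'|\le\rho_j$. Applying (4) to each coordinate shows that, for all weights $w$,

$$
|\Delta\delta_j|_w\le\bigl(|b_{\mathsf e}|_w+|b_{\mathsf e'}|_w\bigr)|x-y|. \tag{13}
$$

**Step 3: set up the rounds and record the upper bounds.** Put $K=64dJ$ and $n=\lfloor m/(C_*K)\rfloor$. If the constant in the hypothesis on $m$ is large enough, then
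$$
n\ge\max\{V,(d+2)n_0\},\qquad\frac m{2C_*}\le Kn\le\frac m{C_*}.
$$
Take $\Sigma$ from Lemma 7, and set
$$
T=\max\{m,\operatorname{tr}\Sigma\}\le q,\qquad\Sigma'=\tfrac12\bigl(\Sigma+(T/q)I\bigr).
$$
Then $0\prec\Sigma'\preceq I$ and $\operatorname{tr}\Sigma'\le T$. Every chord direction has $u^{\mathsf T}\Sigma'^{-1}u\le4$, and $\Sigma'^{-1}\preceq(2q/T)I$.

We run Lemma 8 for $K$ rounds with the matrix $\Sigma'$. The subspaces are specified in Step 4. Whatever they are, (8) and $K\le T/n$ give

$$
\sum_{t\le K}w_i^t\le\frac{4C_*q}n,\qquad\sum_{t\le K}|x-y|^2_{w^t}\le\frac{8C_*T}n|x-y|^2. \tag{14}
$$

**Step 4: ensure that each cell fails in few rounds.** Say that a cell $\mathsf e$ of level $j$ *fails* in round $t$ if $|b_{\mathsf e}|^2_{w^t}>\rho_j^{1/2}$. Let $k_t(\mathsf e)$ count its failures in rounds $1,\dots,t$. With $\lambda_j=\rho_j^{-1/8}$, put
$$
Z_t(a,j)=\sum_{\eta\in\mathcal N_j}\lambda_j^{k_t(a,j,\eta)},\qquad\pi_t(a,j,\eta)=\frac{\lambda_j^{k_t(a,j,\eta)}}{Z_t(a,j)} .
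$$
Before round $t+1$, define one vector $\beta_a\in[0,\infty)^q$ for each chart by
$$
\beta_a(i)^2=\sum_{j<J}\rho_j^{-3/4}\sum_{\eta\in\mathcal N_j}\pi_t(a,j,\eta)\,b_{(a,j,\eta)}(i)^2 .
$$
By (12) and (10), $|\beta_a|^2\le C_0\sum_j\rho_j^{1/4}\le1/2$ for small $\rho_0$. Present the subspace $W_{t+1}=W+\operatorname{span}\{\beta_a\}_a$, whose dimension is at most $(d+2)n_0\le n$.

By (7), $|\beta_a|^2_{w^{t+1}}\le1$. Hence, for all $a$ and $j$,
$$
\sum_{\eta}\pi_t(a,j,\eta)\,|b_{(a,j,\eta)}|^2_{w^{t+1}}\le\rho_j^{3/4}.
$$
By Markov's inequality, the cells that fail in this round have $\pi_t(a,j,\cdot)$-mass at most $\rho_j^{1/4}$. Therefore
$$
Z_{t+1}(a,j)\le(1+\lambda_j\rho_j^{1/4})Z_t(a,j)=(1+\rho_j^{1/8})Z_t(a,j).
$$
Since $Z_0(a,j)\le\rho_j^{-d}$, every cell of level $j$ satisfies $\lambda_j^{k_K(\mathsf e)}\le\rho_j^{-d}\exp(K\rho_j^{1/8})$. As $\log\lambda_j\ge1$, this gives

$$
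k_K(\mathsf e)\le8d+K\rho_j^{1/8}. \tag{15}
$$

**Step 5: every chord survives half of the rounds.** Fix $x\ne y$. Call a round *good* if none of the cells attached to this chord fails in it. By (15) and (10), for small $\rho_0$ the number of other rounds is at most
$$
16dJ+2K\sum_j\rho_j^{1/8}\le\frac K4+\frac K4=\frac K2 .
$$
In a good round $t$, (13) gives $|\Delta\delta_j|_{w^t}\le2\rho_j^{1/4}|x-y|$. By (14) and $n\ge V$, every weight is at most $4C_*s$. Thus (6) and the choice of $J$ give
$$
|\Delta(g-g*\phi_{\rho_J})|_{w^t}\le C_0\sqrt s\,\rho_J|x-y|\le C_0\rho_0|x-y| .
$$
Finally, $|v|_{w^t}\ge|v|\ge\frac34|x-y|$ by (7) and (5). Inserting these bounds in (11) gives, for small $\rho_0$,
$$
|x-y|_{w^t}\ge\Bigl(\frac34-2\sum_j\rho_j^{1/4}-C_0\rho_0\Bigr)|x-y|\ge\frac12|x-y| .
$$

**Step 6: average the rounds.** Put $w=(8/K)\sum_{t\le K}w^t$. Its support $S$ has at most $C_*nK\le m$ elements. Step 5 gives $|x-y|_w\ge|x-y|$. By (14) and $Kn\ge m/(2C_*)$,
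$$
\max_iw_i\le\frac{Cq}m,\qquad|x-y|_w^2\le\frac{CT}m|x-y|^2 .
$$
Lemma 7 gives $T/m\le1+CV\Lambda_d(s)/m$, which is the asserted upper bound.

Inequality (2) follows from $|x-y|_w^2\le(\max_iw_i)|P_S(x-y)|^2$. It passes to tangent vectors by taking limits of chords. Hence $P_S|_M$ is an injective immersion of a compact manifold, and so an embedding. ∎

## Appendix D. Proof of Theorem 4

### D.1 From families of functions to tori

Let $0<\ell\le1/6$ and $Q=[0,\ell]^d$. Call a family $(h_r)$ of $R$ smooth functions, compactly supported in the interior of $Q$, *admissible* if

$$
\frac1R\sum_r|\nabla^2h_r(z)|^2\le1\qquad(z\in Q). \tag{16}
$$

We attach a torus in $\mathcal M_d(q,V)$ to every admissible family with $R\le s$.

**Step 1: a closed curve with $N$ straight pieces.** Fix a smooth $\chi\ge0$ that vanishes outside $(-2/3,2/3)$, equals $1$ on $[-1/3,1/3]$, and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For $N\ge3$, let $v_1,\dots,v_N$ be the standard basis of $\mathbb R^N$, and extend it by $v_{j+N}=-v_j$. Let $\Gamma$ be a primitive of
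$$
\Gamma'(t)=\sum_{j\in\mathbb Z}\chi(t-j)v_j .
$$
It is $2N$-periodic, and $\Gamma'=v_j$ on $[j-1/3,j+1/3]$. We claim that
$$
|\Gamma(t')-\Gamma(t)|\ge\tfrac13\min\{t'-t,1\}\qquad(0\le t'-t\le N).
$$

If $t'-t\le1$, at most three consecutive $v_j$ contribute. They are orthonormal, and their coefficients sum to $t'-t$. The norm is then at least $(t'-t)/\sqrt3$.

If $1\le t'-t\le N$, take an integer $j$ nearest to the midpoint. Then $[t,t']$ contains $[j-1/3,j]$ or $[j,j+1/3]$. It also lies within $(N+1)/2\le N-2/3$ of $j$, so the bumps centered at $j+kN$, $k\ne0$, do not contribute. The component along $v_j$ is therefore at least $1/3$.

**Step 2: split and perturb the coordinates.** Let $X=(\mathbb R/2N\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)^{d-1}$, with flat distance $\mathsf d$ and points $z=(t,\theta)$. Define $F:X\to\mathbb R^{NR+2d-2}$ by the coordinates
$$
R^{-1/2}\bigl(\Gamma_j(t)+h_r(t-j,\theta)\bigr)\quad(1\le j\le N,\ \text{all }r),\qquad\cos\theta_k,\ \sin\theta_k\quad(1\le k<d).
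$$
Here $h_r(t-j,\theta)$ is extended by zero outside $Q^j=(j,0)+Q$. The $R$ coordinates with a given $j$ form *block $j$*.

Write $F=F_0+F_1$, where $F_0$ is the map obtained when every $h_r=0$. Step 1 and the chord bound for a circle give $|F_0(z)-F_0(z')|\ge\frac13\min\{\mathsf d(z,z'),1\}$.

The cubes $Q^j$ are disjoint, so (16) gives $|\nabla^2F_1|\le1$. Integrating from a face of each cube gives $|\nabla F_1|\le\ell$ and $|F_1|\le\ell^2$. Consequently
$$
|F(z)-F(z')|\ge\tfrac16\min\{\mathsf d(z,z'),1\},\qquad|\nabla F|+|\nabla^2F|\le C .
$$
Thus $M=F(X)$ is a smooth embedded torus of volume at most $CN$.

**Step 3: bound the reach and fix $N$.** Let $x=F(z)$ and $y=F(z')$. If $\mathsf d(z,z')\le1$, Taylor's formula gives
$$
\operatorname{dist}(y-x,T_xM)\le C\,\mathsf d(z,z')^2\le36C|y-x|^2 .
$$
Otherwise this distance is at most $|y-x|\le6|y-x|^2$. By (R), $\operatorname{reach}(M)\ge c$.

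Hence $\mathcal H^d(M)\le A_dN\operatorname{reach}(M)^d$ for a constant $A_d\ge2d$ depending only on $d$. Take $V_d\ge3A_d$ and $N=\lfloor V/A_d\rfloor$, so that $N\ge\max\{3,cV\}$. If $R\le s$, then $NR+2d-2\le q/2+2d\le q$. After padding with zero coordinates, $M\in\mathcal M_d(q,V)$.

The construction has one further property:

$$
\text{on }Q^j,\text{ every coordinate outside block }j\text{ is independent of }t. \tag{17}
$$

For the trivial family $R=1$, $h=0$, property (17) shows that $P_S$ collapses an arc whenever $|S|<N$. This proves both parts of Theorem 4 when $d=1$, and also when $s$ is bounded by a constant depending on $d$. From now on, $d\ge2$ and $s$ is large.

### D.2 Cutoffs with small average cost

Divide $[0,1]^d$ into $n^d$ equal cubes, and let $\mathcal A_n$ be the set of their centers that lie in $[1/4,3/4]^d$. For large $n$ we have $(n/4)^d\le|\mathcal A_n|\le n^d$. Put $\gamma(n)=1/\log n$ if $d=2$, and $\gamma(n)=n^{2-d}$ if $d\ge3$.

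**Lemma 9.** For all large $n$ there is a smooth $\zeta_n:\mathbb R^d\to[0,1]$, supported in $B(0,1/5)$ and equal to $1$ on $B(0,\sqrt d/n)$, such that $|z||\nabla\zeta_n(z)|\le C$. Moreover, $\omega_n(z)=|\nabla\zeta_n(z)|+|z||\nabla^2\zeta_n(z)|$ satisfies

$$
\frac1{|\mathcal A_n|}\sum_{\alpha\in\mathcal A_n}\omega_n(z-\alpha)^2\le C\gamma(n)\qquad(z\in\mathbb R^d). \tag{18}
$$

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

For $d\ge3$, take $\zeta_n(z)=\psi(n|z|/\sqrt d-1)$. Then $\omega_n\le Cn$, and $\omega_n$ is supported in $|z|\le2\sqrt d/n$. At most $C$ terms in (18) are nonzero, which gives the bound $Cn^{2-d}$.

For $d=2$, take
$$
\zeta_n(z)=\psi\Bigl(\frac{2\log(n|z|/\sqrt2)}{\log n}\Bigr),\qquad\zeta_n(0)=1 .
$$
Then $\omega_n(z)\le C/(|z|\log n)$, and $\omega_n$ is supported in $\sqrt2/n\le|z|\le\sqrt{2/n}$. This range is covered by $O(\log n)$ dyadic annuli. Each contributes at most $Cn^2$ to $\sum_\alpha|z-\alpha|^{-2}$. The average in (18) is thus at most $C/\log n$. ∎

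### D.3 Nested flat cubes: proof of part 1

**Step 1: choose the grids.** Let $\ell_0=\ell$ be a small constant depending on $d$. Define
$$
n_k=\begin{cases}\lceil\exp(\ell_k^{-3})\rceil,&d=2,\\ \lceil\ell_k^{-3}\rceil,&d\ge3,\end{cases}\qquad\ell_{k+1}=\ell_k/n_k .
$$
Then $\gamma(n_k)\le\ell_k^3$ and $\ell_k\le\ell^{k+1}$. The only cube of generation $0$ is $Q$. Each cube of generation $k$ has side $\ell_k$ and splits into $n_k^d$ cubes of generation $k+1$.

For an integer $J\ge1$, we index the family by
$$
r=(\alpha_0,\dots,\alpha_{J-1})\in\prod_{k<J}\mathcal A_{n_k},\qquad\text{so that}\qquad R\le\ell_J^{-d}.
$$

**Step 2: flatten one child of every cube.** Start from $f_r^0(z)=z_1$. On each cube $o+\ell_k[0,1]^d$ of generation $k$, put $z_*=o+\ell_k\alpha_k$ and define
$$
f_r^{k+1}(z)=f_r^k(z)-\zeta_{n_k}\Bigl(\frac{z-z_*}{\ell_k}\Bigr)\bigl(f_r^k(z)-f_r^k(z_*)\bigr).
$$
The modification is compactly supported in the interior of that cube. Hence $h_r=f_r^J-z_1$ is smooth and compactly supported in the interior of $Q$. Two properties follow directly from the formula.

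- **(a)** The function $f_r^{k+1}$ is constant on the child cube centered at $z_*$.
- **(b)** If $f_r^k$ is constant on a cube of generation at most $k$, then $f_r^{k+1}=f_r^k$ on that cube.

**Step 3: check admissibility.** We have $|f_r^k(z)-f_r^k(z_*)|\le|z-z_*|\sup|\nabla f_r^k|$. Together with $|z||\nabla\zeta_n(z)|\le C$, this gives by induction $\sup|\nabla f_r^k|\le C_1^k$, where $C_1$ depends only on $d$. Differentiating twice then gives
$$
|\nabla^2f_r^{k+1}(z)|\le|\nabla^2f_r^k(z)|+\frac{2C_1^k}{\ell_k}\,\omega_{n_k}\Bigl(\frac{z-o}{\ell_k}-\alpha_k\Bigr).
$$
The corner $o$ does not depend on $r$, and $\alpha_k$ is uniform on $\mathcal A_{n_k}$ when $r$ is uniform. Minkowski's inequality and (18) yield
$$
\Bigl(\frac1R\sum_r|\nabla^2h_r(z)|^2\Bigr)^{1/2}\le C\sum_{k<J}\frac{C_1^k}{\ell_k}\gamma(n_k)^{1/2}\le C\sum_{k\ge0}C_1^k\ell^{(k+1)/2}.
$$
The constants here do not depend on $\ell$ or $J$. For small $\ell$ the right side is at most $1$, so (16) holds for every $J$.

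**Step 4: any $J$ coordinates of a block fail together.** Suppose $|S|<N(J+1)$. Some block $j$ contains at most $J$ selected coordinates. Include their indices in a list $r_0,\dots,r_{J-1}$.

Put $Q_0=Q$. Given $Q_k$, use (a) to choose a child $Q_{k+1}$ on which $f_{r_k}^{k+1}$ is constant. By (b), $f_{r_k}^J$ is also constant on $Q_{k+1}$. All the functions $f_{r_k}^J$ are therefore constant on $Q_J$.

On $Q^j$, the coordinate $(j,r)$ of $F$ equals $R^{-1/2}f_r^J(t-j,\theta)$ plus a constant. By (17), $P_SF$ is constant on every segment in $(j,0)+Q_J$ parallel to the $t$-axis. The image under $F$ of such a segment is the required arc.

**Step 5: count the generations.** It remains to choose $J$ with $R\le s$.

If $d\ge3$, then $\ell_{k+1}\ge\ell_k^5$, so $R\le\ell^{-d\,5^J}$. We may take $J\ge c\log\log s$.

If $d=2$, put $y_k=\ell_k^{-4}$. For small $\ell$,
$$
y_{k+1}\le16y_k\exp(4y_k^{3/4})\le e^{y_k},\qquad R\le y_J .
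$$
We may take $J\ge\log^*s-C$.

In both cases $N(J+1)\ge cVL_d(s)$. ∎

### D.4 Steep coordinates: proof of part 2

Take $\ell=1/6$ and $n=\lfloor s^{1/d}\rfloor$. Index the family by $\alpha\in\mathcal A_n$, so that $R\le s$, and put
$$
h_\alpha(z)=H\,(z-\ell\alpha)_1\,\zeta_n(z/\ell-\alpha).
$$
Then $|\nabla^2h_\alpha(z)|\le12H\omega_n(z/\ell-\alpha)$. By (18), the family is admissible for $H=c\gamma(n)^{-1/2}$. This choice has $H^2\ge c\Lambda_d(s)$.

Suppose that $w$ satisfies (1) on the associated torus. Taking limits of chords gives
$$
|\partial_tF|\le|\partial_tF|_w\le D|\partial_tF| .
$$
At the corner $(j,0)$, the vector $\partial_tF$ has entries $R^{-1/2}$ in block $j$ and zero elsewhere. The lower bound gives
$$
\sum_\alpha w_{j,\alpha}\ge R .
$$
At the point $(j,0)+\ell\alpha$, its entry $(j,\alpha)$ is $(1+H)R^{-1/2}$, while $|\partial_tF|\le1+\ell\le2$. The upper bound gives
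$$
w_{j,\alpha}\le4D^2R/H^2 .
$$
Each block therefore carries at least $H^2/(4D^2)$ nonzero weights. If $w$ has at most $m$ nonzero entries, then $mD^2\ge NH^2/4\ge cV\Lambda_d(s)$. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 5

*Proof of Theorem 1.* If $\lceil CVL_d(s)\rceil\le q$, apply Theorem 2 with this value of $m$. Otherwise keep all $q$ coordinates. Either way $\operatorname{sel}(M)\le\lceil CVL_d(s)\rceil$. Part 1 of Theorem 4 gives the matching lower bound.

The upper bound on $D_m$ is Theorem 2. The lower bound follows from part 2 of Theorem 4 together with $D_m\ge1$. ∎

*Proof of Corollary 5.* Choose $x\in M$ with $|x-z|\le\epsilon$. Then $|P_Sp-u|\le|P_Sx-u|\le\epsilon+b$, so $|P_S(p-x)|\le2(\epsilon+b)$. Apply (2) to $p$ and $x$, and add $|x-z|$. ∎
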